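\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{Unavoidable curvature in convex multicriteria optimization on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study whether the curvature assumptions of Riemannian multicriteria optimization can be met by changing the metric. In every dimension $n\geq 2$ we construct a convex problem with two criteria on a Hadamard manifold which is not quasi-convex for any complete metric of nonnegative Ricci curvature, and not convex for any complete metric with Ricci curvature bounded below. For smooth coercive problems on complete manifolds, with at least two criteria and positive definite Hessians, we prove that quasi-convexity, completeness and a sectional curvature bound $K\geq -C(1+r)^{-\alpha}$ can always be obtained together if and only if $\alpha\leq 2$. Here $r$ is the distance to a fixed point. We also show that, for weighted medians and means of three widely spread points in hyperbolic space, no metric preserving convexity improves the geometric constant of the usual complexity bounds by more than a factor of order $n$. Finally, $3n+1$ suitable smooth convex criteria determine the Levi-Civita connection on a small fixed ball with any prescribed accuracy. Hence positive curvature can be unavoidable too.
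\end{abstract}
{\bf Key words:} Multicriteria optimization, Hidden convexity, Quasi-convexity, Ricci curvature, Volume comparison, Riemannian manifolds.

\section{Introduction}
Let $M$ be a manifold of dimension $n\geq2$ and $F=(f_1,\ldots,f_m):M\to\R^m$. We are concerned with the multicriteria problem
\begin{equation}\label{eq:mp}
\min_{p\in M}F(p).
\end{equation}
For $M=\R^n$, a steepest descent method for \eqref{eq:mp} was proposed by Fliege and Svaiter \cite{FS}. Bento, Ferreira and Oliveira \cite{BFO} extended it to complete Riemannian manifolds. Their full convergence theorem assumes that $F$ is quasi-convex and that the curvature is nonnegative, and they ask whether the second assumption can be dropped. Ferreira, Louzeiro and Prudente \cite{FLP} weakened it to a lower bound on the curvature and obtained complexity estimates. Wang, Wang and Li \cite{WWL} removed it when the iterates have an accumulation point. Curvature also enters quantitative results. If $K\geq-\kappa^2$ on a domain of diameter $D$, the complexity bounds of Zhang and Sra \cite{ZS} involve the constant $\zeta=\kappa D\coth(\kappa D)$, and the lower bounds in \cite{CB,HM} show that, for a fixed metric, negative curvature has a real cost.

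However, the metric is not part of the data of \eqref{eq:mp}. The freedom to choose it, so that a nonconvex problem becomes convex, is one of the main reasons given in \cite{BFO} for working on manifolds; see also \cite{XFLN}. The existence of such a metric for one function is discussed by Vishnoi \cite{V} and by Wang and Ye \cite{WY}. For one smooth coercive function with positive definite Hessian, curvature is never needed. Indeed, by the global Morse lemma such a function is a convex quadratic in suitable coordinates $M\to\R^n$; see Boumal, Criscitiello and Rebjock \cite{BCR}, who also treat Polyak--{\L}ojasiewicz functions with many minimizers. When there are several criteria, one metric has to serve all of them. Fatkhullin et al.\ \cite{FHLW} point out the importance of the analogous requirement for changes of variables.

This leads to a question about the scope of the theory. Does a curvature assumption restrict the class of problems, or does it only exclude a poor choice of the metric? In this paper we show that it can restrict the class of problems, and we measure by how much. As far as we know, the earlier lower bounds fix the metric and vary the objective. Here the objective is fixed and the metric varies.

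Our first result concerns smooth coercive criteria with positive definite Hessians on a complete manifold. We construct a problem of this kind, with two criteria, which does not satisfy the assumptions of the full convergence theorem of \cite{BFO} in any metric. More generally, it is not quasi-convex for any complete metric with $\Ric\geq0$, or with $K\geq-C(1+r)^{-\alpha}$ and $\alpha>2$, where $r$ is the distance to a point. It is not convex for any complete metric with Ricci curvature bounded below (Theorem~\ref{th:two}). The exponent is sharp, since every problem in this class is quasi-convex for a complete metric with $|K|\leq C(1+r)^{-2}$ (Theorem~\ref{th:decay}). Thus, within this class, the curvature assumption of the quasi-convex convergence theorem in \cite{FLP} can always be arranged, while that of \cite{BFO} cannot.

The obstruction just described lies at infinity. The other two results concern compact sets and do not require completeness. Theorem~\ref{th:three} bounds $\zeta$ from below in terms of the dimension and of inequalities between the values of three or more convex criteria. In fixed dimension the bound has the right order for location problems in hyperbolic space and for a problem on the cone of positive definite matrices. Theorem~\ref{th:rigid} and Corollary~\ref{cor:rigid} show that, on a manifold carrying a smooth coercive function with positive definite Hessian, $3n+1$ criteria can determine the connection on a fixed ball as accurately as we wish. In particular, some smooth coercive convex problems are not convex for any Hadamard metric.

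The paper is arranged as follows. Section~\ref{sec:pre} collects the comparison results that we need, and Section~\ref{sec:prob} fixes the terminology. Section~\ref{sec:inf} treats the curvature at infinity and Section~\ref{sec:comp} the curvature on compact sets. Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:fin} some open questions.

\section{Preliminaries on Riemannian geometry}\label{sec:pre}
In this section we fix the notation and derive two consequences of the standard comparison theorems, which can be found in \cite{P}.

Manifolds are connected, without boundary and of dimension $n\geq2$, and metrics are smooth. We write $d$ for the distance, $B(o,R)$ for an open ball, $K$ for the sectional curvature and $\Ric$ for the Ricci curvature on unit vectors. Given a base point $o$, we put $r=d(o,\cdot)$. If $\nabla$ and $\tilde\nabla$ are the Levi-Civita connections of $g$ and $\tilde g$, then $S=\tilde\nabla-\nabla$ is a symmetric tensor and
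\begin{equation}\label{eq:hess}
\Hess_{\tilde g}f(v,v)=\Hess_gf(v,v)-df(S(v,v)).
\end{equation}

A set is \emph{$\delta$-separated} if its points are at mutual distances at least $\delta$. Part ii) of the next lemma belongs to the theory of asymptotically nonnegative curvature of Abresch \cite{A}; we include a proof.

\begin{lemma}\label{lem:pack}
Let $M$ be complete, $R>0$, $0<\epsilon\leq1$, and let $Z\subset B(o,R)$ be $\epsilon R$-separated.
\begin{itemize}
\item[i)] If $\Ric\geq-(n-1)\kappa^2$ on $B(o,4R)$, then $\#Z$ is bounded in terms of $n$, $\kappa R$ and $\epsilon$. If $\kappa=0$, then $\#Z\leq(6/\epsilon)^n$.
\item[ii)] If $K\geq-C(1+r)^{-\alpha}$ with $\alpha>2$, then $\#Z\leq C'\epsilon^{-n}$, with $C'$ independent of $R$ and $\epsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
The balls of radius $\epsilon R/2$ centered in $Z$ are disjoint and lie in $B(z,3R)$ for each $z\in Z$. Item i) follows from the Bishop--Gromov inequality at the center of the ball of least volume.

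For ii), we may assume $\alpha<3$. Put $k(t)=C(1+t)^{-\alpha}$ and let $w''=kw$, $w(0)=0$, $w'(0)=1$. Hessian comparison gives $\Hess(r^2/2)\leq(1+e(r))g$ in the barrier sense, where $e(t)=tw'(t)/w(t)-1\geq0$. Since $w(t)/t$ is nondecreasing,
\[
e(t)=\frac1{w(t)}\int_0^t sk(s)w(s)\,ds\leq\frac1t\int_0^ts^2k(s)\,ds\leq C_1\min\{t^2,t^{2-\alpha}\}.
\]
Hence $\bar e(t):=\max_{[t/2,3t/2]}e$ satisfies $C_2:=\exp\int_0^\infty\bar e(t)\,dt/t<\infty$.

Take minimal segments $t\mapsto\exp_o(tu_i)$, $i=1,2$, with distinct unit vectors $u_i$, and let $\ell(t)$ be their distance at time $t$. As long as $\ell(t)\leq t$, a minimal segment between the two points lies in $\{t/2\leq r\leq3t/2\}$. The first variation formula and the Hessian bound along this segment give $t\ell'\leq(1+\bar e)\ell$ almost everywhere. As $\ell(t)/t\to\|u_1-u_2\|$ when $t\to0$, we obtain $\ell(t)\leq C_2t\|u_1-u_2\|$ whenever $C_2\|u_1-u_2\|<1$. Otherwise, $\ell(t)\leq2t\leq2C_2t\|u_1-u_2\|$. Therefore $\exp_o$ is $(1+2C_2)$-Lipschitz on $\{v:d(o,\exp_ov)=\|v\|\}$, and ii) follows from i) applied in $T_oM$.
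\end{proof}

\begin{definition}\label{def:dom}
A convex domain of $(M,g)$ is a compact set $\Omega$ with nonempty interior, any two points of which are joined by a minimal geodesic segment contained in $\Omega$. Let $D$ be its diameter and $\kappa\geq0$ the least number such that $\Ric\geq-(n-1)\kappa^2$ on $\Omega$. We put
\[
\zeta(g,\Omega):=\kappa D\coth(\kappa D),
\]
with $\zeta(g,\Omega)=1$ if $\kappa=0$.
\end{definition}
This number does not change when $g$ is multiplied by a constant. It is at most the usual constant defined with the sectional curvature, so our lower bounds apply to both. The next lemma is the measure contraction form of Bishop's inequality; compare Ohta \cite{O}.

\begin{lemma}\label{lem:mcp}
Let $\Omega$ be a convex domain, $N=1+(n-1)\zeta(g,\Omega)$, $p\in\Omega$ and $0<t<1$. For almost every $x\in\Omega$ there is a unique minimal segment $\gamma:[0,1]\to\Omega$ from $x$ to $p$. Setting $T_{p,t}(x)=\gamma(t)$, we have, for every continuous $\Phi\geq0$,
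\[
\int_\Omega\Phi\circ T_{p,t}\;d\mathrm{vol}\leq(1-t)^{-N}\int_\Omega\Phi\;d\mathrm{vol}.
\]
\end{lemma}
\begin{proof}
We may assume that $g$ is complete, after multiplying it by a function which is at least $1$ and equals $1$ near $\Omega$. Outside the cut locus of $p$, which is a null set, the map $T_{p,t}$ is well defined, smooth and injective. Let $J(s,u)$ be the volume density in polar coordinates at $p$. By Bishop's inequality, along minimal segments contained in $\Omega$,
\[
s\,\partial_s\log J\leq(n-1)\kappa s\coth(\kappa s)\leq N-1 .
\]
So the Jacobian $(1-t)J((1-t)s,u)/J(s,u)$ of $T_{p,t}$ is at least $(1-t)^N$, and it remains to change variables.
\end{proof}

\section{The multicriteria problem}\label{sec:prob}
In this section we describe the problems under consideration and record an auxiliary function used to build metrics.

As in \cite{BFO}, $F$ is \emph{convex} (respectively, \emph{quasi-convex}) for a metric $g$ if each $f_i$ is convex (respectively, quasi-convex) along every geodesic segment. It is convex \emph{on} a set if this holds for the segments contained in that set. Convexity of $F$ is the same as convexity of all the sums $\sum\lambda_if_i$ with $\lambda_i\geq0$. A function is \emph{coercive} if its sublevel sets are compact.

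\begin{definition}
The function $F$ is called nondegenerate convex on $(M,g)$ if $g$ is complete and each $f_i$ is smooth, coercive and has positive definite Hessian at every point.
\end{definition}

\begin{remark}\label{re:qc}
If $\Hess f$ is positive definite on $\ker df$ at every point, then $f$ is quasi-convex, because it has no interior local maximum along a nonconstant geodesic.
\end{remark}

\begin{lemma}\label{lem:y}
For every continuous $A:[0,\infty)\to[2,\infty)$ there is a smooth function $y>0$ such that $y''>0$, $(1/y)''>0$ and
\[
Ay\leq-y'\leq1/A .
\]
In particular, $y\leq1/4$ and $y(s)\to0$ as $s\to\infty$.
\end{lemma}
\begin{proof}
Choose a smooth convex $q$ with $q'\geq A$ and $e^q\geq A$, and put $y(s)=\int_s^\infty e^{-q}$. Convexity of $q$ gives $y\leq e^{-q}/q'$. This yields the displayed inequalities and $0<yy''\leq(y')^2$, whence $(1/y)''>0$.
\end{proof}

\section{Curvature at infinity}\label{sec:inf}
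In this section we determine which power decay of the curvature can be obtained by a change of metric that keeps completeness and quasi-convexity. Both constructions use warped products, whose relation with convex functions goes back to Bishop and O'Neill \cite{BO}.

\subsection{Quadratic decay can be attained}
Every noncompact manifold has a complete metric with quadratic curvature decay; see Lott and Shen \cite{LS}. In this subsection we show that such a metric can be adapted to any finite number of criteria.

\begin{theorem}\label{th:decay}
Let $F$ be nondegenerate convex on $(M,g)$ and let $Z\subset M$ be compact. Then $F$ is quasi-convex for a complete metric $\tilde g$ which agrees with $g$ on $Z$ and satisfies $|K|\leq C(1+r)^{-2}$ for some constant $C$.
\end{theorem}
\begin{proof}
We first choose coordinates outside a compact set. Where the $g$-distance $r$ from $o$ is differentiable, convexity gives
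\[
\langle\grad r,\grad f_i\rangle\geq\big(f_i-f_i(o)\big)/r .
\]
The right-hand side is continuous and positive outside a compact set. Mollify $r$ in the charts of a locally finite atlas and patch with a partition of unity. If the mollifications are fine enough, they preserve these inequalities up to arbitrarily small errors, and the derivatives of the partition, which add up to zero, contribute arbitrarily little. We obtain a smooth $\rho$ with $|\rho-r|\leq1$ and $\langle\grad\rho,\grad f_i\rangle>0$ on $\{\rho\geq c\}$ for all $i$, where $c$ is so large that $Z\subset\{\rho<c\}$.

Let $\Sigma=\{\rho=c\}$. On $\{\rho\geq c\}$, let $X$ be the velocity field of the outward unit normal geodesics near $\Sigma$, let $X=\grad\rho/\|\grad\rho\|^2$ outside a thin collar, and interpolate by convex combinations. Then $X\rho>0$ and $Xf_i>0$. The flow of $X$ identifies $\{\rho\geq c\}$ with $\Sigma\times[0,\infty)$. If $s$ is the last coordinate, then $\partial_sf_i>0$, and $g=ds^2+g_s$ for $s$ near some interval $[0,s_0]$, $s_0>0$.

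Extend the family $g_s$ smoothly so that it equals a fixed metric $h$ on $\Sigma$ for $s\geq2s_0$, and put $\bar g=ds^2+g_s$. Write tangent vectors as $v=a\partial_s+u$, with $u$ tangent to $\Sigma$. A nonzero $v\in\ker df_i$ has $u\neq0$. By compactness of $\Sigma$, there is a continuous $A\geq2$ such that
\begin{equation}\label{eq:A}
\Hess_{\bar g}f_i(v,v)+A(s)\,\partial_sf_i\;g_s(u,u)>0,\qquad 0\neq v\in\ker df_i,\quad i=1,\ldots,m.
\end{equation}
Take $y$ from Lemma~\ref{lem:y}. Choose a smooth nondecreasing $W$ which equals $1$ near $0$ and $y^{-2}$ for $s\geq s_0$. Choose a smooth nonincreasing $\vartheta$ which equals $1$ for $s\leq2s_0$ and $-y'$ for $s\geq3s_0$. Define $\tilde g=g$ on $\{\rho\leq c\}$ and
\[
\tilde g=W^2(\vartheta^2ds^2+g_s)\qquad\text{on }\Sigma\times[0,\infty).
\]
At each point either $\vartheta=1$ or $\partial_sg_s=0$. Hence the difference between the connections of $\tilde g$ and $\bar g$ is
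\[
S(v,v)=\Big[a^2\Big(\frac{W'}W+\frac{\vartheta'}\vartheta\Big)-\frac{W'}{\vartheta^2W}\,g_s(u,u)\Big]\partial_s+2a\frac{W'}Wu .
\]
For $v\in\ker df_i$ we have $df_i(u)=-a\,\partial_sf_i$, and \eqref{eq:hess} gives
\[
\Hess_{\tilde g}f_i(v,v)=\Hess_{\bar g}f_i(v,v)+\partial_sf_i\Big[a^2\Big(\frac{W'}W-\frac{\vartheta'}\vartheta\Big)+\frac{W'}{\vartheta^2W}\,g_s(u,u)\Big].
\]
The bracket is at least $(W'/W)g_s(u,u)\geq0$. So the expression is positive for $v\neq0$: when $s\leq s_0$ because $\bar g=g$, and when $s\geq s_0$ by \eqref{eq:A}, since then $W'/W\geq A$. By Remark~\ref{re:qc}, $F$ is quasi-convex for $\tilde g$.

Finally, for $s\geq3s_0$ put $\tau=1/y(s)$. Then $\tau\to\infty$ and $\tilde g=d\tau^2+\tau^4h$. Thus $\tilde g$ is complete, and the $\tilde g$-distance from $o$ is $\tau+O(1)$. The sectional curvatures of this warped product are convex combinations of $-2/\tau^2$ and of numbers $(K_h-4\tau^2)/\tau^4$, so they are $O(\tau^{-2})$.
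\end{proof}

\subsection{An obstruction with two criteria}
In this subsection we construct two criteria whose sublevel sets touch each other along many small spheres.

Let $P_4,P_5,\ldots$ be integers greater than $1$, to be fixed later. For $j\geq3$ we choose a nonempty finite family $\mathcal B_j$ of open round caps in $S^{n-1}$, with disjoint closures, and a smooth function $\beta_j:S^{n-1}\to[0,1]$, so that:
\begin{itemize}
\item[a)] $\beta_j=1$ exactly on the boundaries of the caps of $\mathcal B_j$, and the supports of the $\beta_j$ are pairwise disjoint;
\item[b)] each cap of $\mathcal B_j$ contains the closures of $P_{j+1}$ caps of $\mathcal B_{j+1}$, called its children, and $\beta_j=0$ on the closure of every cap of $\mathcal B_{j+1}$.
\end{itemize}
This is done by induction. At each stage we keep a neighborhood of the center of every new cap free from all the supports chosen so far, and we place the next caps and the next support in these neighborhoods.

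Fix a smooth $b:\R\to[0,1]$, supported in $(-2,2)$, with $b(0)=1$ and $|b'|\leq3/4$. Let $(\varrho,\theta)$ be polar coordinates on $\R^n$ with origin $o$. For $i=1,2$, define $s_i(\varrho,\theta)$ as the solution $s$ of
\[
\varrho=s-\sum_{j\geq3,\ j\equiv i\ (\mathrm{mod}\ 2)}\beta_j(\theta)\,b(s-j).
\]
The sum is locally finite and, for each $\theta$, has at most one nonzero term. Hence $s_i$ is smooth for $\varrho>0$, $s_i=\varrho$ for $\varrho\leq1$, $\varrho\leq s_i\leq\varrho+1$, $\partial_\varrho s_i\geq4/7$, and $|\partial_\varrho^2s_i|$ is bounded in terms of $b$. So there is $\Lambda\geq1$, \emph{depending only on $b$}, such that the smooth coercive functions
\begin{equation}\label{eq:F}
f_i=\cosh(\Lambda s_i),\qquad i=1,2,
\end{equation}
satisfy $\partial_\varrho f_i>0$ and $\partial_\varrho^2f_i>0$ for $\varrho>0$.

\begin{lemma}\label{lem:had}
The function $F=(f_1,f_2)$ in \eqref{eq:F} is nondegenerate convex for a Hadamard metric on $\R^n$.
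\end{lemma}
\begin{proof}
Consider $g=d\varrho^2+w(\varrho)^2h$, where $h$ is the round metric. For $f=f_i$ and $v=a\partial_\varrho+u$,
\[
\Hess_gf(v,v)=a^2\partial^2_\varrho f+2a\Big(d(\partial_\varrho f)-\frac{w'}w\,df\Big)(u)+\Hess_hf(u,u)+ww'\,\partial_\varrho f\;h(u,u).
\]
Thus there is a continuous $A\geq2$, independent of $w$, such that both Hessians are positive definite for $\varrho\geq1$ provided that
\[
ww'\geq A\max\{1,(w'/w)^2\}.
\]
Take $w=1/y$ on $[1,\infty)$, with $y$ as in Lemma~\ref{lem:y}. The inequality holds because $w\geq4$, $w'/w\geq A$ and $w'/w^3=-yy'\leq1/A$. Since $w(1)>1$ and $w'(1)>w(1)$, we can extend $w$ to a smooth convex function on $[0,\infty)$ which equals $\varrho$ near $0$. For $\varrho\leq1$ we have $f_i=\cosh(\Lambda\varrho)$, whose Hessian is positive definite. The metric is complete, and its sectional curvatures lie between $-w''/w\leq0$ and $(1-(w')^2)/w^2\leq0$.
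\end{proof}

For $j\geq3$ put
\[
L_j:=\{\varrho\leq j-\beta_j(\theta)\}.
\]
These compact sets increase with $j$, and $L_j=\{f_i\leq\cosh(\Lambda j)\}$ when $i\equiv j$ modulo $2$. The next lemma is the main step of this subsection.

\begin{lemma}\label{lem:petal}
Let $\tilde g$ be a complete metric on $\R^n$ for which $F$ is quasi-convex. Suppose that $j_0\geq3$ and $L_{j_0}\subset B(o,R)$, all distances being those of $\tilde g$. Then, for some $j\geq j_0$, the ball $B(o,2R)$ contains a $2^{-j}R$-separated set of $P_{j+1}$ points.
\end{lemma}
\begin{proof}
In this proof, a set is called convex if it contains every minimal segment between two of its points. Each $L_j$ is convex. To a cap $V\in\mathcal B_{j+1}$ we associate the \emph{petal} and the \emph{base}
\[
E_V:=L_{j+1}\cap\{\theta\in V,\ \varrho>j\},\qquad \Gamma_V:=\{\theta\in\overline V,\ \varrho=j\}.
\]
The petal is relatively open in $L_{j+1}$. By a), its closure is the connected set $E_V\cup\Gamma_V$. So a path in $L_{j+1}$ which leaves $E_V$ meets $\Gamma_V$. By b), $\Gamma_V\subset L_j$, and $E_V$ contains the bases of the children of $V$.

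We try to construct caps $V_j\in\mathcal B_j$ and compact convex sets $C_j\subset L_j$ containing the bases of the children of $V_j$. We start with $C_{j_0}=L_{j_0}$ and any $V_{j_0}$. Suppose that $V_j$ has a child $V$ whose petal lies within distance $2^{-j}R$ of $C_j$. Then we put
\[
V_{j+1}=V,\qquad C_{j+1}=C_j\cup E_V .
\]
This set is compact, and we claim that it is convex. A minimal segment with endpoints in $C_{j+1}$ lies in $L_{j+1}$. If it left $C_{j+1}$, the endpoints of a maximal open subarc outside $C_{j+1}$ could not belong to the relatively open set $E_V$. They would both belong to $C_j$, contradicting the convexity of $C_j$.

Since $\sum_{j\geq3}2^{-j}<1$, each $C_j$ so obtained lies in $B(o,2R)$, together with its closed $2^{-j}R$-neighborhood. This ball is relatively compact by completeness, whereas $C_j$ contains points with $\varrho=j$. Therefore the construction stops at some $j$.

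For this $j$, connectedness shows that the petal of each child of $V_j$ contains a point at distance exactly $2^{-j}R$ from $C_j$. A minimal segment between two of these $P_{j+1}$ points stays in $L_{j+1}$ and passes from one petal to another. Hence it meets $C_j$, and its length is at least $2^{-j}R$.
\end{proof}

\begin{theorem}\label{th:two}
Let $n\geq2$ and let $k:[0,\infty)\to[1,\infty)$ be nondecreasing. There is a function $F:\R^n\to\R^2$, nondegenerate convex for a Hadamard metric, such that:
\begin{itemize}
\item[i)] $F$ is not quasi-convex for any complete metric with $\Ric\geq0$;
\item[ii)] $F$ is not quasi-convex for any complete metric with $K\geq-C(1+r)^{-\alpha}$, where $C>0$ and $\alpha>2$ are arbitrary;
\item[iii)] $F$ is not convex for any complete metric with $\Ric\geq-Ck(r)$, where $C>0$ is arbitrary.
\end{itemize}
Here $r$ is the distance from the origin in the metric under consideration.
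\end{theorem}
\begin{proof}
Put $R_j=e^{2\Lambda j}$, and recall that $\Lambda$ does not depend on the numbers $P_j$. By Lemma~\ref{lem:pack} i), there is a number $P_j^*$ which bounds the cardinality of the $2^{-j}$-separated subsets of $B(o,2R_j)$ in every complete $n$-manifold with $\Ric\geq-jk(8R_j)$ on $B(o,8R_j)$. Choose
\[
P_{j+1}>\max\{4^{nj},P_j^*\},
\]
and let $F$ be given by \eqref{eq:F}. Lemma~\ref{lem:had} provides the Hadamard metric.

Suppose that $F$ is quasi-convex for a metric as in i) or ii). Each $L_{j_0}$ lies in some ball. Lemmas~\ref{lem:petal} and~\ref{lem:pack} then give $P_{j+1}\leq C'2^{n(j+1)}$ for arbitrarily large $j$, with a fixed $C'$. This contradicts $P_{j+1}>4^{nj}$.

Suppose now that $F$ is convex for a metric as in iii). The origin is the only minimizer of $f_1$, so $f_1\geq f_1(o)+c$ on $\{r=1\}$ for some $c>0$. Convexity along minimal segments from $o$ yields $r\leq1+f_1/c$. As $f_1\leq e^{\Lambda(j_0+1)}$ on $L_{j_0}$, we can choose $j_0\geq C$ with $L_{j_0}\subset B(o,R_{j_0})$. By Lemma~\ref{lem:petal}, for some $j\geq j_0$ the ball $B(o,2R_j)$ contains a $2^{-j}$-separated set of $P_{j+1}$ points. This contradicts $P_{j+1}>P^*_j$.
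\end{proof}

\begin{corollary}
Let $n\geq2$, $m\geq2$ and $\alpha\geq0$. The following statements are equivalent:
\begin{itemize}
\item[i)] every nondegenerate convex problem with $m$ criteria in dimension $n$ is quasi-convex for some complete metric satisfying $K\geq-C(1+r)^{-\alpha}$ for some $C$;
\item[ii)] $\alpha\leq2$.
\end{itemize}
\end{corollary}
\begin{proof}
Combine Theorems~\ref{th:decay} and~\ref{th:two}, repeating one of the criteria when $m>2$.
\end{proof}

\section{Curvature on compact sets}\label{sec:comp}
In this section we show that convexity of several criteria can force curvature inside a compact set. The competing metrics need not be complete.

\subsection{A lower bound for the geometric constant}
The assumptions of the next theorem imitate the distances to the leaves of a tree with $m$ edges meeting at a vertex. It is a familiar principle that branching of geodesics conflicts with lower Ricci bounds; see, for example, Rajala and Sturm \cite{RS}. In our situation only the values of $F$ branch, and they do so approximately. Nothing is known about the size of the fibers of $F$ or about its Lipschitz constant. For this reason we compare integrals of functions of $F$.

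\begin{theorem}\label{th:three}
Let $\Omega$ be a convex domain of an $n$-dimensional Riemannian manifold $(M,g)$, and let $F:\Omega\to\R^m$, $m\geq3$, be continuous and convex on $\Omega$. Suppose that $\delta>0$, $R\geq10^4\delta$ and:
\begin{itemize}
\item[a)] $f_k\leq\max\{f_i,f_j\}+\delta$ on $\Omega$ for all distinct $i,j,k$;
\item[b)] $\max_if_i\geq-R/100$ on $\Omega$;
\item[c)] for each $k$ there is $p_k\in\Omega$ with $f_k(p_k)\leq-R$ and $f_i(p_k)\leq1.01R$ for all $i\neq k$.
\end{itemize}
Then
\[
1+(n-1)\,\zeta(g,\Omega)\ \geq\ \frac{R\,\log(m-1)}{500\,\delta}.
\]
\end{theorem}
\begin{proof}
Let $N$ be the left-hand side. Put $b=100\delta$ and $t=b/R\leq1/100$, so that $tR/100=\delta$ and $tb\leq\delta$. Define
\[
G_0=\max_if_i,\qquad G_k=\max\Big\{f_k+b,\ \max_{i\neq k}f_i-b\Big\},\quad k=1,\ldots,m .
\]
Below, the indices $i,j,k$ range over $\{1,\ldots,m\}$. With the notation of Lemma~\ref{lem:mcp}, we claim that, almost everywhere in $\Omega$,
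\begin{align}
\max\{G_i,G_j\}&\geq G_0+99\delta,\qquad i\neq j,\label{eq:g1}\\
G_k\circ T_{p_k,t}&\leq G_0+2\delta,\label{eq:g2}\\
G_k\circ T_{p_k,2t}&\leq G_i+9\delta,\qquad\ \ i\neq k.\label{eq:g3}
\end{align}
Inequality \eqref{eq:g1} follows from a), since $\max\{G_i,G_j\}\geq\max\{f_i,f_j\}+b$.

Let $z=T_{p_k,t}(x)$. Convexity and c) give
\[
f_k(z)+b\leq(1-t)G_0(x),\qquad f_i(z)-b\leq(1-t)G_0(x)+\delta,\quad i\neq k .
\]
By b), $-tG_0(x)\leq\delta$, and \eqref{eq:g2} follows.

Now let $z=T_{p_k,2t}(x)$, fix $i\neq k$ and write $G=G_i(x)$. Then $f_k(x)\leq G+b$ and $f_i(x)\leq G-b$. Therefore
\begin{align*}
f_k(z)&\leq(1-2t)(G+b)-2b\leq(1-2t)G-b,\\
f_i(z)&\leq(1-2t)(G-b)+2.02\,b\leq(1-2t)G+b+4\delta .
\end{align*}
By a), every other criterion is at most $(1-2t)G+b+5\delta$ at $z$. Thus $G_k(z)\leq(1-2t)G+5\delta$. Since $G\geq G_0(x)-b\geq-R/100-b$, we have $-2tG\leq4\delta$. This proves \eqref{eq:g3}.

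Put $q=m-1\geq2$ and $\sigma=(\log q)/36$. For $l=0,\ldots,m$ let
\[
\Phi_l=e^{-\sigma G_l/\delta},\qquad I_l=\int_\Omega\Phi_l\;d\mathrm{vol}\in(0,\infty).
\]
Choose $k$ such that $I_k=\min\{I_1,\ldots,I_m\}$. By \eqref{eq:g1}, at any point at most one of $\Phi_1,\ldots,\Phi_m$ exceeds $e^{-99\sigma}\Phi_0$. Together with \eqref{eq:g2} and \eqref{eq:g3}, this gives
\[
\sum_{i\neq k}\Phi_i\leq\max_{i\neq k}\Phi_i+(q-1)e^{-99\sigma}\Phi_0\leq e^{9\sigma}\,\Phi_k\circ T_{p_k,2t}+(q-1)e^{-97\sigma}\,\Phi_k\circ T_{p_k,t}.
\]
Integrating, applying Lemma~\ref{lem:mcp} and dividing by $I_k$, we obtain
\[
q\leq(1-2t)^{-N}\big(e^{9\sigma}+(q-1)e^{-97\sigma}\big).
\]
The last factor is at most $q^{1/4}+(q-1)/q^2\leq\frac54q^{1/4}\leq q^{7/12}$. Since $-\log(1-2t)\leq2.05\,t$, we conclude that $2.05\,tN\geq\frac5{12}\log q$. Hence $N\geq(\log q)/(5t)$, which is the assertion.
\end{proof}

\begin{remark}
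The number $1.01$ cannot be replaced by $2$. On a large disc of the Euclidean plane $\{x\in\R^3:x_1+x_2+x_3=0\}$, the convex functions $f_k=\max_{i\neq k}x_i$ satisfy a) for every $\delta>0$, and they satisfy b). At $p_1=(2R,-R,-R)$ their values are $-R$, $2R$ and $2R$, and similarly for $p_2$ and $p_3$.
\end{remark}

\subsection{Criteria which determine the connection}
In this subsection we perturb convex criteria so that each of them is almost affine outside a thin set. The idea is suggested by Zamfirescu's theorem that most convex surfaces have zero curvature almost everywhere \cite{Z}. Our functions remain smooth, and their number does not depend on the accuracy.

We use the regularized maximum $\mathcal M_\sigma$; see \cite[Lemma~I.5.18]{D}. It is obtained by convolving the maximum, in each variable, with an even smooth probability density supported in $[-\sigma,\sigma]$. It is smooth, convex and within $\sigma$ of the maximum, and its partial derivatives are nonnegative with sum $1$. An entry lying more than $2\sigma$ below the largest one can be deleted without changing the value, and $\mathcal M_\sigma$ of a single entry is that entry.

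\begin{theorem}\label{th:rigid}
Let $H=(h_1,\ldots,h_m)$ be nondegenerate convex on $(M,g)$ and let $Q\subset M$ be compact. Suppose that, for every $x\in Q$ and every nonzero $w\in T_xM$, at least $n+1$ of the numbers $dh_i(w)$ are positive. Then, for every $\epsilon>0$, there is a nondegenerate convex $F$ on $(M,g)$, arbitrarily $C^1$-close to $H$, with the following property. If $\tilde g$ is a metric on a neighborhood of $Q$ for which $F$ is convex, then $S=\tilde\nabla-\nabla$ satisfies
\[
\|S(v,v)\|_g\leq\epsilon\|v\|_g^2,\qquad v\in T_xM,\quad x\in Q.
\]
\end{theorem}
\begin{proof}
By compactness there is $c>0$ such that, for every $w$ tangent at a point of $Q$, at least $n+1$ indices satisfy $dh_i(w)\geq c\|w\|$. Take $\mu>0$ such that $\Hess h_i\geq4\mu g$ on a compact neighborhood $Q'$ of $Q$, and fix $0<\eta<\min\{\mu,c/2\}$. For $a\in Q$ and $x$ near $a$ put
\[
\ell_{i,a}(x)=h_i(a)+dh_i(\exp_a^{-1}x)+\frac\eta2\,d^2(a,x).
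\]
At $a$, this function has the same differential as $h_i$ and its Hessian is $\eta g$. So, for a sufficiently small $\rho>0$ independent of $a$, it is smooth on $B(a,\rho)\subset Q'$ and satisfies there
\[
0<\Hess\ell_{i,a}\leq2\eta g,\qquad\|d\ell_{i,a}-dh_i\|\leq\eta,\qquad\ell_{i,a}\leq h_i-\mu\,d^2(a,\cdot).
\]
Let $\tau=\mu\rho^2/16$. Choose a finite set $Y\subset Q$ such that, for each $i$, the open sets $\{x\in B(a,\rho):\ell_{i,a}(x)+\tau>h_i(x)\}$, $a\in Y$, cover $Q$. Given numbers $\tau_{i,a}\in(\tau,2\tau)$, the \emph{$i$-th list} at a point $x$ consists of $h_i(x)$ and of the numbers $\ell_{i,a}(x)+\tau_{i,a}$ with $a\in Y$ and $d(a,x)<\rho$. On $Q$ the entry $h_i(x)$ is never maximal. The entry of index $a$ is at most $h_i(x)-2\tau$ when $d(a,x)\geq\rho/2$.

For $0\leq\sigma<\tau$, let $Z_i^\sigma$ be the compact set of the points of $Q$ where the two largest entries of the $i$-th list differ by at most $2\sigma$. For any $n+1$ distinct indices $i$ and any pairs $a_i\neq a_i'$ in $Y$, the smooth map
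\[
x\mapsto\big(\ell_{i,a_i}(x)-\ell_{i,a_i'}(x)\big)_i\in\R^{n+1}
\]
has image of measure zero. Hence we can choose the $\tau_{i,a}$ so that no point belongs to $n+1$ of the sets $Z_i^0$. By compactness the same holds for the sets $Z_i^\sigma$, for some $\sigma\in(0,\tau)$.

Let $f_i$ be $\mathcal M_\sigma$ applied to the $i$-th list. The entry of index $a$ can be deleted near the boundary of $B(a,\rho)$, so $f_i$ is smooth. The properties of $\mathcal M_\sigma$ give $\Hess f_i>0$, $|f_i-h_i|\leq3\tau$, $\|df_i-dh_i\|\leq\eta$, and $f_i=h_i$ outside $Q'$. Moreover, $\Hess f_i\leq2\eta g$ on $Q\setminus Z_i^\sigma$.

Let $\tilde g$ be as in the statement, $x\in Q$, $v\in T_xM$ and $w=S(v,v)$. Among the indices with $dh_i(w)\geq c\|w\|$, at least one has $x\notin Z_i^\sigma$. For this index, \eqref{eq:hess} yields
\[
0\leq\Hess_{\tilde g}f_i(v,v)\leq2\eta\|v\|^2-(c/2)\|w\| .
\]
It suffices to take $\eta\leq c\epsilon/4$, with $\eta$ and $\rho$ as small as desired.
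\end{proof}

\begin{corollary}\label{cor:rigid}
Let $\phi:M\to\R$ be nondegenerate convex on $(M,g)$, with minimizer $o$. There is a closed ball $Q$ centered at $o$ such that, for every $\epsilon>0$, some nondegenerate convex $F:M\to\R^{3n+1}$ has the following properties. For every metric $\tilde g$ on a neighborhood of $Q$ for which $F$ is convex:
\begin{itemize}
\item[i)] $\|\tilde\nabla-\nabla\|_g\leq\epsilon$ on $Q$;
\item[ii)] if the Ricci curvature of $g$ takes a positive (respectively, negative) value at $o$, then that of $\tilde g$ takes a positive (respectively, negative) value somewhere in $Q$;
\item[iii)] if no sectional curvature of $g$ vanishes at $o$, then a constant multiple of $\tilde g$ is $\epsilon$-close to $g$ in $C^1(Q)$.
\end{itemize}
\end{corollary}
\begin{proof}
Gale's lemma \cite{G} provides $2k+n-1$ points of $S^{n-1}$ such that every open hemisphere contains at least $k$ of them. With $k=n+1$, we obtain covectors $\xi_1,\ldots,\xi_{3n+1}$ at $o$, at least $n+1$ of which are positive on any given nonzero vector. Let $h_i=\phi+t\psi_i$, where $\psi_i$ is smooth with compact support, $d\psi_i(o)=\xi_i$, and $t>0$ is small. The assumption of Theorem~\ref{th:rigid} holds at $o$, and hence on a small closed ball $Q$. This proves i), by polarization. We show that ii) and iii) hold when $S=\tilde\nabla-\nabla$ is small enough on $Q$.

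In coordinates, the Ricci tensor is a sum of first derivatives and of products of Christoffel symbols. Integrating by parts, we see that the integral of $\Ric(\partial_1,\partial_1)$ against a test function is continuous under uniform convergence of these symbols. Item ii) follows by choosing $\partial_1$ in the relevant direction and a nonnegative test function supported near $o$.

For iii), consider a sequence of metrics $g_l$ with $S_l\to0$ uniformly on $Q$, normalized by $\tr_gg_l(o)=n$. We have $\|\nabla g_l\|\leq C\|S_l\|\,\|g_l\|$. By Gronwall's inequality the $g_l$ are bounded on $Q$, and so $\nabla g_l\to0$. Thus every subsequence has a further subsequence converging in $C^1(Q)$ to a parallel symmetric tensor of trace $n$. Its eigenspaces are parallel, so two vectors in different eigenspaces would span a plane of zero curvature at $o$. Hence the limit is $g$.
\end{proof}

\section{Examples}\label{sec:ex}
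In this section we apply the results of Section~\ref{sec:comp} to three classical manifolds. Given $F$ and $\Omega$, we call a metric \emph{admissible} if it makes $\Omega$ a convex domain and $F$ convex on $\Omega$. The sets $\Omega$ below are compact sublevel sets of $\max_if_i$. So every complete metric for which $F$ is convex is admissible.

\subsection{Location problems in hyperbolic space}
Let $\mathbb H^n$ have curvature $-1$ and distance $d$. Take unit vectors $u_1,\ldots,u_m\in T_o\mathbb H^n$, $m\geq3$, with mutual angles at least $\pi/3$. For $L>0$ and $\nu\geq1$ put
\[
a_i=\exp_o(Lu_i),\qquad d_i=d(\cdot,a_i),\qquad F=(d_1^{\,\nu},\ldots,d_m^{\,\nu}),\qquad\Omega=\{\max_id_i\leq2L\}.
\]
The weighted sums of these criteria define the weighted medians for $\nu=1$ and the weighted means for $\nu=2$. The hyperbolic metric is admissible, with $\zeta\leq1+4L$.

\begin{proposition}
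There are $c_\nu>0$ and $L_\nu>0$, depending only on $\nu$, such that for $L\geq L_\nu$ every admissible metric $\tilde g$ satisfies
\[
\zeta(\tilde g,\Omega)\geq c_\nu\,\frac{\log(m-1)}{n}\,L .
\]
\end{proposition}
\begin{proof}
Hyperbolic trigonometry gives $\sinh(d(a_i,a_j)/2)\geq\frac12\sinh L$ for $i\neq j$. Hence $2L-2\log2\leq d(a_i,a_j)\leq2L$, and $\max_id_i\geq L-\log2$. Gromov's four point inequality \cite[Chapter~III.H]{BH} states that
\[
d_k+d(a_i,a_j)\leq\max\{d_i+d(a_j,a_k),\ d_j+d(a_i,a_k)\}+C_0,
\]
with an absolute constant $C_0$. Therefore $d_k\leq\max\{d_i,d_j\}+C_1$ for distinct $i,j,k$, where $C_1=C_0+2\log2$.

We apply Theorem~\ref{th:three} to the functions $(d_i^{\,\nu}-L^\nu)/(\nu L^{\nu-1})$. They satisfy a) on $\Omega$ with $\delta=2^{\nu-1}C_1$, and their maximum is at least $-\log2$. Choose $\eta\in(0,1)$, depending only on $\nu$, such that
\[
(1+\eta)^\nu-1\leq1.01\big(1-(1-\eta)^\nu\big).
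\]
Then c) holds with $p_k=\exp_o(\eta Lu_k)$ and $R=L\big(1-(1-\eta)^\nu\big)/\nu$. For large $L$ we also have b) and $R\geq10^4\delta$. The result follows because $1+(n-1)\zeta\leq n\zeta$.
\end{proof}

Thus, for three points and $L$ large in terms of $n$ and $\nu$, no admissible metric has nonnegative Ricci curvature. In fixed dimension the infimum of $\zeta$ over all admissible metrics is of order $L$.

With more points the dependence on the dimension disappears. If the family $\{u_i\}$ is maximal, the caps of radius $\pi/3$ about its members cover the sphere. Each cap has relative measure at most $e^{-n/8}$, so $\log(m-1)\geq\frac12\log m\geq n/16$. For this problem and $L\geq L_\nu$, the hyperbolic metric minimizes $\zeta$ up to a factor depending only on $\nu$.

\begin{remark}
It matters that the given criteria are required to be convex. In the hyperboloid model, $\cosh d_i$ has the form $A\sqrt{1+\|x\|^2}-\langle a,x\rangle$ with $A>0$, which is convex in the Euclidean sense. This rescaling keeps the Pareto optimal points, but it changes the weighted problems.
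\end{remark}

\subsection{The cone of positive definite matrices}
Let $\mathbb S^l_{++}$, $l\geq2$, carry the metric $\|V\|_X^2=\tr(X^{-1}VX^{-1}V)$, with distance $d$. It is a Hadamard manifold of dimension $n=l(l+1)/2$ with $K\geq-1/2$. Among the examples of \cite{BFO}, it is the one not covered by the full convergence theorem there.

Let $E$ be the matrix formed by the first two columns of the identity $I$, and let $v_1,v_2,v_3$ be unit vectors in its range with $v_1+v_2+v_3=0$. For $L\geq14000$ define
\[
f_i(X)=\log(v_i^TXv_i)+\frac12\log\det(E^TX^{-1}E)+\frac{d^2(X,I)}{500L},\qquad\Omega=\{\max_if_i\leq2L\}.
\]
Along a geodesic $X^{1/2}e^{tV}X^{1/2}$, the arguments of both logarithms are nonnegative combinations of exponentials of linear functions of $t$; for the determinant this follows from the Cauchy--Binet formula. Hence $F$ is convex.

We check the assumptions of Theorem~\ref{th:three}. The triangle inequality for the norm $(v^TXv)^{1/2}$ gives a) with $\delta=\log4$. Moreover,
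\[
\frac13\sum_iv_i^TXv_i=\frac12\tr(E^TXE)\geq\det(E^TXE)^{1/2}\geq\det(E^TX^{-1}E)^{-1/2}.
\]
So $\max_if_i\geq d^2(\cdot,I)/(500L)$. This proves b) and shows that $\Omega$ has diameter at most $64L$. Finally, let $p_k$ have eigenvalue $e^{-L}$ on $v_k$, eigenvalue $e^L$ on the orthogonal line in the range of $E$, and eigenvalue $1$ on the orthogonal complement of that range. Then $f_k(p_k)=-0.996L$ and $f_i(p_k)\leq1.004L$, so c) holds with $R=0.996L$.

Consequently every admissible metric satisfies
\[
\zeta(\tilde g,\Omega)\geq\frac{L}{1005\,n},
\]
while the original metric has $\zeta\leq1+64L$. In particular, if also $L>1005\,n$, these three criteria are not convex for any complete metric of nonnegative Ricci curvature on the cone.

\subsection{The paraboloid}
The hypersurface $x_{n+1}=x_1^2+\cdots+x_n^2$ of $\R^{n+1}$ is complete and has positive curvature, and the function $\phi=x_{n+1}$ is nondegenerate convex on it. By Corollary~\ref{cor:rigid} ii), it carries a nondegenerate convex problem with $3n+1$ criteria which is not convex for any metric of nonpositive Ricci curvature. So this problem is not convex for any Hadamard metric, although the manifold is diffeomorphic to $\R^n$.

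\section{Final remarks}\label{sec:fin}
We have shown that a convex problem with several criteria can require curvature of either sign, and we have obtained a sharp decay exponent at infinity and a bound of the right order on compact sets. These results concern the scope of curvature assumptions and the size of the geometric constant. They are not divergence results or lower bounds for algorithms; for a nondegenerate convex problem the steepest descent iterates are bounded, and \cite{WWL} applies.

Two questions remain open. We do not know whether the dependence on $n$ in Theorem~\ref{th:three} can be removed, for three criteria, when $\zeta$ is defined with the sectional curvature. Nor do we know the least number of criteria that can force positive curvature.

\end{document}
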